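# Sharp Error Bounds for Ranking Test Items using the Rasch Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how often Rank-Rasch, which sorts test items by the absolute value of their known Rasch difficulties, disagrees with the ranking by response entropy for a class of $N$ students. For independent abilities with any symmetric unimodal density, we bound this error probability with the exact exponent and with a prefactor that counts occupied unit intervals of difficulty instead of items. For difficulties in a fixed range, and under a mild support condition, we prove a matching lower bound, which determines the required class size to first order uniformly over item banks. For banks of unrestricted size and range, we give a necessary and sufficient condition on the ability tails for uniform consistency. Under this condition, the worst bank is, up to constants, no harder than a single pair of items. These results strengthen the main theorem of Vats, Lan, Studer, and Baraniuk.**

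## I. Introduction

Educational tests are usually assembled from a bank of calibrated items before anything is known about the individual respondents [1]. The designer therefore ranks the items for a population and hopes that the ranking also suits the class that takes the test. Under the Rasch model [2], a natural rule is to prefer items whose difficulty is near the mean ability. Vats, Lan, Studer, and Baraniuk [3] call this rule Rank-Rasch. For $Q$ items and $N$ students with symmetric unimodal abilities, they prove that it differs from the entropy ranking of the actual class with probability at most

$$2Q\exp\left(-NE_{\min}^2/(2\log 2)\right),\tag{1}$$

where $E_{\min}$ is the smallest gap between expected item entropies.

We know of no later improvement of (1). Related work selects items by population criteria [4], [5] or estimates unknown difficulties [6], and does not compare a ranking with that of the realized class. The bound (1) suggests that large banks are hard to rank, since adding items raises $Q$ and drives $E_{\min}$ to zero.

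Our main contribution is to identify what actually governs the error. Under the assumptions of [3], Theorem 1 replaces (1) by

$$\min\{Q-1,\;CK(1+NI_{\min})\}\,e^{-NI_{\min}}.$$

Here $C$ is an absolute constant, $K$ counts the unit intervals occupied by the absolute difficulties, and $I_{\min}$ is the exact exponent. For difficulties in a fixed range, and under a support condition, Theorem 2 gives a matching lower bound. It also shows that $I_{\min}$ is of order $\Delta^2$, where $\Delta$ is the least distance from the mean ability to the *midpoint* of two consecutively ranked items. Theorem 3 removes the restriction on the range and characterizes the densities for which a lower bound on $\Delta$ alone guarantees consistency.

Several of our tools are known. For a fixed finite set of alternatives, the role of the smallest pairwise Chernoff exponent is classical in ordinal optimization [7], [8], and the term $Q-1$ above is the usual union bound. Golubev and Spokoiny [9] extend Chernoff bounds to a continuum by giving up a fraction of the exponent to control local increments, with constants that depend on moment conditions on the model. We follow that strategy. Our new step is a decomposition of the ability density that makes the constants absolute. The lower bound uses the tilting method of [10], and Theorem 3 uses symmetrization [11] and a theorem of O'Brien [12]. As a function of the difficulty, the entropy of a class is a fixed-bandwidth kernel estimate. Weighted and relative deviations of kernel estimates are studied in [13], [14], but we do not use those results.

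Section II fixes the model, and Section III describes the two rankings. Section IV states the main results, and Section V specializes them to common ability distributions. Section VI concludes, and the Appendix contains the proofs.

## II. The Rasch Model

Item $i\in\{1,\dots,Q\}$, where $Q\ge2$, has difficulty $\mu_i$, and student $j\in\{1,\dots,N\}$ has ability $a_j$. Given these parameters, the responses $Y_{i,j}\in\{0,1\}$ are independent, with

$$P(Y_{i,j}=1\mid\mu_i,a_j)=\ell(a_j-\mu_i),\qquad \ell(x)=\frac1{1+e^{-x}}.$$

The entropy of $Y_{i,j}$ is $h(a_j-\mu_i)$, where

$$h(x)=\log(1+e^x)-x\ell(x).$$

This function is even, decreases in $|x|$, and has maximum $\log2$. We write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. The notation $x\asymp y$ means that $x/y$ lies between two positive constants.

## III. Ranking Items by Difficulty and by Entropy

We keep the two assumptions of [3].

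(A1) The difficulties are known.

(A2) The abilities are independent copies of a mean-zero variable $a$ whose density $f$ is even and non-increasing on $[0,\infty)$.

As in [3], we exclude ties. A *bank* is thus a finite list of difficulties with $|\mu_1|<\dots<|\mu_Q|$.

**Rank-Rasch** sorts by absolute difficulty and returns $\sigma=(1,\dots,Q)$.

**Optimal-Rank** knows the abilities. It returns a ranking $\sigma^{\rm opt}$ by decreasing entropy $S(\mu_i)$, with ties broken arbitrarily, where

$$S(t)=\sum_{j=1}^N h(t-a_j).$$

Our object of study is $P_{\rm err}=\mathbb P(\sigma\ne\sigma^{\rm opt})$.

## IV. Error Probability of Rank-Rasch

Section IV-A defines the parameters of a bank. Section IV-B bounds the error for a given bank, and Section IV-C treats the worst case over banks.

### A. Parameters of an Item Bank

For $1\le i<Q$, let

$$X_i=h(a-\mu_i)-h(a-\mu_{i+1}),\qquad I_i=-\log\inf_{\lambda\ge0}\mathbb E e^{-\lambda X_i}.$$

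The gap in (1) is $E_{\min}=\min_i\mathbb EX_i$. We use instead

$$I_{\min}=\min_i I_i,\qquad \Delta=\min_i\frac{|\mu_i+\mu_{i+1}|}2,\qquad K=\#\{\lfloor|\mu_i|\rfloor:1\le i\le Q\}.$$

Each $I_i$ is found by a convex minimization in one variable. If $\mathbb P(a>\Delta)=0$, then every $X_i$ is almost surely positive, so $I_{\min}=\infty$ and $P_{\rm err}=0$. Otherwise $0<I_{\min}<\infty$.

### B. Main Theoretical Results

**Theorem 1.** *There is an absolute constant $C$ with the following property. Under (A1)–(A2), for every bank with $\mathbb P(a>\Delta)>0$ and every $N\ge1$,*

$$P_{\rm err}\le\min\{Q-1,\;CK(1+NI_{\min})\}\,e^{-NI_{\min}}.\tag{2}$$

*Moreover, $I_{\min}\ge E_{\min}^2/(2\log^22)$.*

Since $\log2<1$, Theorem 1 is stronger than (1) on every instance. The proof groups comparisons between similar pairs of items and shows that a whole group fails with probability at most $11e^{-NI_{\min}}$. The next result shows that little is lost in (2).

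**Theorem 2.** *Assume (A1)–(A2), and fix $M,\Delta_0>0$ with $\mathbb P(a>\Delta_0)>0$. There are $c,C>0$, depending only on $f,M,\Delta_0$, such that every bank in $[-M,M]$ with $\Delta\le\Delta_0$ satisfies $c\Delta^2\le I_{\min}\le C\Delta^2$ and, for all $N\ge1$,*

$$\frac{c\,e^{-NI_{\min}}}{\sqrt{1+NI_{\min}}}\le P_{\rm err}\le C(1+NI_{\min})\,e^{-NI_{\min}}.\tag{3}$$

*The bound $I_{\min}\ge c\Delta^2$ also holds for banks in $[-M,M]$ with $\Delta>\Delta_0$.*

If $f$ has unbounded support, then $\Delta_0=M$ covers all banks in $[-M,M]$. Taking $\Delta_0=\Delta$ shows that $-N^{-1}\log P_{\rm err}\to I_{\min}$ for every bank in Theorem 1.

*Remark 1.* Let $N(\epsilon)$ be the least class size from which onward $P_{\rm err}\le\epsilon$. For $\epsilon\le1/10$, (3) gives

$$N(\epsilon)=\frac{\log(1/\epsilon)+O(\log\log(1/\epsilon))}{I_{\min}},$$

uniformly over the banks in (3), whatever their size. When $P_{\rm err}\le1/2$, no other ranking fixed in advance does better, because it is wrong whenever $\sigma$ is right.

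*Remark 2.* Let $\mu_i=(-1)^ii/Q$ with $Q$ large. Then $\Delta=1/(2Q)$, and $E_{\min}=O(Q^{-2})$ by (8) below. At a small fixed error level, (1) asks for at least order $Q^4\log Q$ students, whereas the true order is $Q^2$. If instead all difficulties lie in $[1,2]$, then $O(\log(1/\epsilon))$ students suffice, however many items there are and however close they lie.

*Remark 3.* The factor $K$ cannot simply be deleted from (2). Take $f(a)=(L-|a|)_+/L^2$, $\mu_i=L/2+i$, and $N=nL^3$, and let $L\to\infty$. Then $\mathbb EX_i\sim L^{-2}\int h$ and $2L\,\mathbb EX_iX_k\to\gamma_{i-k}$, where $\gamma$ is the autocorrelation of $h(\cdot)-h(\cdot-1)$. By Lindeberg's theorem, the differences $S(\mu_i)-S(\mu_{i+1})$, scaled to unit variance, converge to a stationary Gaussian sequence with mean $z\asymp\sqrt n$. Bernstein's bound gives $\liminf NI_{\min}\ge z^2/2$. Since $\gamma_k\to0$, the limiting sequence is ergodic, so the limit of $P_{\rm err}$ tends to one as $Q\to\infty$, however large $z$ is.

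### C. Banks of Unrestricted Range

Let $P_N^*(\delta)$ be the supremum of $P_{\rm err}$ over all banks with $\Delta\ge\delta$, of any size and range. This worst case is controlled by the single statistic

$$\widehat a_N=\frac12\log\frac{\sum_je^{a_j}}{\sum_je^{-a_j}}$$

and by the following tail condition.

(A3) The function $U(t)=\int_0^te^af(a)\,{\rm d}a$ satisfies $U(t+1)/U(t)\to1$ as $t\to\infty$.

In particular, (A3) holds whenever $\mathbb Ee^a<\infty$.

**Theorem 3.** *Assume (A1)–(A2). Then $P_N^*(\delta)\to0$ for every $\delta>0$ if and only if (A3) holds. Under (A3), there are $c,C>0$, depending only on $f$, such that for all $N\ge1$ and $0<\delta\le1$,*

$$\mathbb P(\widehat a_N>\delta)\le P_N^*(\delta)\le C\,\mathbb P(\widehat a_N>c\delta).\tag{4}$$

*The lower bound holds for all $\delta>0$ without (A3), even if the supremum is restricted to banks of two items.*

## V. Consequences for Common Ability Distributions

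Fix $0<\epsilon\le1/20$ and let $\delta_N=\inf\{\delta>0:P_N^*(\delta)\le\epsilon\}$. This is the finest midpoint separation that $N$ students resolve in every bank.

**Corollary 1.** *Under (A1)–(A2), the following hold as $N\to\infty$.*

*(a) $\delta_N=O(N^{-1/2})$ if and only if $\mathbb Ee^{2a}<\infty$. In that case $\delta_N\asymp N^{-1/2}$.*

*(b) For the Laplacian density $f(a)=e^{-|a|/b}/(2b)$, the order of $\delta_N$ is as follows.*

| $b<1/2$ | $b=1/2$ | $1/2<b<1$ | $b=1$ | $b>1$ |
|---|---|---|---|---|
| $N^{-1/2}$ | $\sqrt{(\log N)/N}$ | $N^{b-1}$ | $1/\log N$ | bounded away from $0$ |

*(c) For Gaussian abilities with variance $\nu^2$ and fixed $\delta\in(0,1]$,*

$$P_N^*(\delta)=\exp\left(-(1+o(1))\frac{\log^2N}{2\nu^2}\right).$$

*Remark 4.* By (c), the worst-case error is not exponentially small even for Gaussian abilities. One student with ability near $\log N$ can reverse the order of a very easy and a very hard item.

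## VI. Conclusion

For symmetric unimodal abilities, we have bounded the error of Rank-Rasch with the exact exponent and without a factor for the number of items. On a fixed range of difficulties, the required class size is set by the midpoints of pairs of items. On an unrestricted range, the ability tails decide whether a uniform guarantee exists and what its rate is. We have not optimized the constants, and the best power of $1+NI_{\min}$ in (2) remains open.

## Appendix

Let $\phi(x)=-h'(x)=x\ell(x)\ell(-x)$. For $x\ge0$ we have $h(x)=\log(1+e^{-x})+x\ell(-x)$. These formulas give, with absolute constants,

$$\begin{gathered}h(x)\asymp(1+|x|)e^{-|x|},\qquad |\phi|\le h\wedge\tfrac14,\qquad|\phi'|+|\phi''|\le Ch,\\ \phi(x)\ge c\,(x\wedge1)h(x)\quad(x\ge0).\end{gathered}\tag{5}$$

In particular, $\log h$ is 1-Lipschitz. For $d\ge0$ define

$$\psi(x,d)=\frac12\int_{-1}^1\phi(x+ud)\,{\rm d}u=\frac{h(x-d)-h(x+d)}{2d},\tag{6}$$

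where the second form requires $d>0$. The function $\psi$ is odd in $x$, positive for $x>0$, and bounded by $1/4$. With $m_i=|\mu_i+\mu_{i+1}|/2>0$ and $d_i=|\mu_{i+1}-\mu_i|/2>0$,

$$X_i=2d_i\,\psi\big(m_i-{\rm sign}(\mu_{i+1})\,a,\;d_i\big).\tag{7}$$

By Khinchine's representation of unimodal laws [15], $a$ is uniform on $[-w,w]$ conditionally on some random $w>0$. Hence $g(t)=\mathbb Eh(t-a)$ satisfies $-g'(t)=\mathbb E\psi(t,w)$. Lemma 2(a) below then gives, with constants depending on $f$ and $M$,

$$-g'(t)\asymp t\qquad(0<t\le M).\tag{8}$$

This is a quantitative form of [3, Lemma 1]. It implies $\mathbb EX_i>0$, and therefore $I_i>0$.

We will use the following choice of $\lambda$ twice. Let $X=\psi(m-a,d)$, and suppose that $\inf_{\lambda\ge0}\mathbb Ee^{-\lambda X}\le e^{-I}$ with $0<I<\infty$. The infimum is attained if $\mathbb P(X<0)>0$, and it is zero otherwise. So there is a smallest $\lambda>0$ at which the expectation equals $e^{-I}$. The derivative there is non-positive, that is,

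$$\mathbb Ee^{-\lambda X}=e^{-I},\qquad\mathbb E[Xe^{-\lambda X}]\ge0.\tag{9}$$

### A. Proof of Theorem 1

All constants in this part are absolute. An error requires $S(\mu_i)\le S(\mu_{i+1})$ for some $i$. Chernoff's inequality and the union bound give $P_{\rm err}\le(Q-1)e^{-NI_{\min}}$. Since $|X_i|\le\log2$, Hoeffding's lemma [16] gives

$$\log\mathbb Ee^{-\lambda X_i}\le-\lambda E_{\min}+\tfrac12\lambda^2\log^22,$$

which proves the lower bound on $I_{\min}$.

Now let $\eta=1/\lceil(1+NI_{\min})/c_0\rceil$, with $c_0$ from Lemma 1 below. The numbers $|\mu_i|$ occupy at most $K/\eta$ of the intervals $[k\eta,(k+1)\eta)$. Because they increase, fewer than $K/\eta$ pairs $(i,i+1)$ meet two different intervals. Make each such pair its own group. Group the remaining pairs by their interval and by the signs of $\mu_i$ and $\mu_{i+1}$, counting zero as positive.

There are at most $5K/\eta$ groups. Within a group, the sign in (7) is constant, and $m_i$ and $d_i$ each vary by at most $\eta$. Apply Lemma 1 with $I=I_{\min}$, taking for $(m_0,d_0)$ the pair of the group with the smallest $m_i$, and reflecting the abilities if necessary. Summing over the groups gives $P_{\rm err}\le55(K/\eta)e^{-NI_{\min}}$, which proves (2). □

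**Lemma 1.** *There is an absolute $c_0>0$ with the following property. Assume (A2), let $m_0,d_0,I\in(0,\infty)$, and suppose that $\inf_{\lambda\ge0}\mathbb Ee^{-\lambda\psi(m_0-a,d_0)}\le e^{-I}$. Let $0<\eta\le c_0/(1+NI)$. Then, with probability at least $1-11e^{-NI}$,*

$$\sum_j\psi(m_0+u-a_j,d)>0\quad\text{for all }u\in[0,\eta]\text{ and }d\ge0\text{ with }|d-d_0|\le\eta.$$

*Proof.* Put $x=m_0-a$ and $X=\psi(x,d_0)$. Choose $\lambda$ as in (9), and set $\alpha=1/(2+2NI)$. We use the constant $x_0$ and the function $\Psi$ of Lemma 2.

*Step 1: splitting the density.* The density $f(m_0-x)$ of $x$ dominates $\bar p(x)=f(m_0+|x|)$, with equality for $x\le0$. Write it as $p_0+p_1+p_2$, where

$$p_0(x)=f(m_0-x)-\bar p(x),\qquad p_2(x)=\bar p(x)\wedge\bar p(x_0),\qquad p_1=\bar p-p_2.$$

The part $p_0$ lives on $x>0$. The part $p_1$ is even and lives on $[-x_0,x_0]$. The part $p_2$ is even, non-increasing in $|x|$, and constant on $[-x_0,x_0]$. Independently for each student, add a label $\tau\in\{0,1,2\}$ so that $(x,\tau)$ has joint density $p_\tau(x)$.

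Let $V=X\mathbf 1\{\tau\ne0\}$, which is symmetric. Then $\mathbb Ee^{-\lambda X}=1+A(\lambda)-B(\lambda)$, where

$$A(\lambda)=\mathbb E[\cosh(\lambda V)-1],\qquad B(\lambda)=\mathbb E[1-e^{-\lambda X};\tau=0].$$

By (9), $A'\le B'$ at our $\lambda$. The inequalities $z\sinh z\ge2(\cosh z-1)$ and $ze^{-z}\le1-e^{-z}$ then give $2A\le\lambda A'\le\lambda B'\le B$. Therefore

$$A\le B-A=1-e^{-I}\le I.\tag{10}$$

*Step 2: comparison with the base pair.* Define

$$D_{u,d}=\begin{cases}0,&\tau=0,\\ \psi(x,d)-X,&\tau=1,\\ \psi(x+u,d)-X,&\tau=2.\end{cases}$$

If $c_0$ is small enough, then

$$\psi(x+u,d)\ge(1-\alpha)X+\alpha V+D_{u,d}.\tag{11}$$

Indeed, for $\tau=0$ we have $x>0$, and Lemma 2(b),(c) give $\psi(x+u,d)\ge e^{-C\eta}X\ge(1-\alpha)X$. For $\tau=1$, Lemma 2(c) gives $\psi(x+u,d)\ge\psi(x,d)$, since $\eta\le x_0$. For $\tau=2$, (11) is an identity.

Since $\psi$ is odd and $p_1,p_2$ are even,

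$$\mathbb ED_{u,d}=\int_0^\infty\psi(y,d)\,[p_2(y-u)-p_2(y+u)]\,{\rm d}y\ge0.\tag{12}$$

*Step 3: fluctuations.* Let a superscript $(j)$ denote the copy of a variable for student $j$. Set

$$F(u,d)=\sum_j\big(D_{u,d}^{(j)}-\mathbb ED_{u,d}\big),\qquad R=\sup_{u,d}|F(u,d)|,$$

with $(u,d)$ ranging over the rectangle in the lemma. As $F(0,d_0)=0$,

$$R\le\int|\partial_uF(u,d_0)|\,{\rm d}u+\int|\partial_dF(0,d)|\,{\rm d}d+\iint|\partial_u\partial_dF|\,{\rm d}u\,{\rm d}d.\tag{13}$$

The three domains have total measure at most $5\eta$. Each derivative is a sum of $N$ independent copies of $\xi-\mathbb E\xi$, where $\xi$ is the corresponding derivative of $D_{u,d}$.

We have $\xi=0$ for $\tau=0$. By Lemma 2(b), $|\xi|\le C|X|$ for $\tau=1$ and $|\xi|\le C\Psi(x,d_0)$ for $\tau=2$. By Lemma 2(a), there is thus an absolute $C_1$ such that $|\xi|\le C_1|V|$, except when $\tau=2$ and $|x|<x_0/2$. In that case $|\xi|\le C_1\psi(|x|+x_0/2,d_0)$. Since $p_2$ is constant on $[-x_0,x_0]$, it follows that

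$$\mathbb E[\cosh(\lambda\xi/C_1)-1]\le2A\le2I.$$

Put $t=\lambda/(2C_1)$. Using $\cosh(z/2)-1\le(\cosh z-1)/4$, we get

$$\log\mathbb Ee^{\pm t(\xi-\mathbb E\xi)}\le\mathbb E[e^{\pm t\xi}-1\mp t\xi]\le2\,\mathbb E[\cosh(t\xi)-1]\le I.$$

Jensen's inequality applied to (13) now gives $\mathbb Ee^{tR/(5\eta)}\le2e^{NI}$. Choosing $c_0$ so that $10C_1\eta\le\alpha$, we obtain

$$\mathbb Ee^{\lambda R/\alpha}\le2e^{NI}.\tag{14}$$

*Step 4: conclusion.* By (10), $\mathbb Ee^{-\lambda V}=1+A\le e^I$. This bound, (14), (9), and Markov's inequality show that

$$-\lambda\sum_jV^{(j)}<2NI,\qquad\lambda R<2\alpha NI,\qquad\lambda\sum_jX^{(j)}>2$$

all hold outside an event of probability at most $(1+2+e^2)e^{-NI}\le11e^{-NI}$. When they hold, (11) and (12) give, for all $(u,d)$,

$$\lambda\sum_j\psi(x^{(j)}+u,d)>2(1-\alpha)-4\alpha NI=2\alpha>0.\qquad\square$$

**Lemma 2.** *Let $\Psi(x,d)=h(|x|-d)/(1+d)$, whose logarithm is Lipschitz. For all $d\ge0$, with absolute constants:*

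*(a) $\psi(x,d)\asymp(x\wedge1)\Psi(x,d)$ for $x>0$.*

*(b) $\psi$ and its partial derivatives of order at most two are bounded in absolute value by $C\Psi$. Also, $|\partial_d\psi|\le C|\psi|$.*

*(c) For an absolute $x_0\in(0,1/2]$, we have $\partial_x\psi\ge0$ when $|x|\le2x_0$. Also, $\partial_x\psi\ge-C\psi$ for all $x>0$.*

*Proof.* The first claim of (b) follows from (5), by differentiating the integral in (6) when $d\le1$ and the difference quotient when $d\ge1$. Both $\psi$ and $\partial_d\psi$ vanish at $x=0$, so both are bounded by $C(|x|\wedge1)\Psi$.

For $x,d>0$, the last bound in (5) gives

$$\log\frac{h(x-d)}{h(x+d)}\ge c\int_{\max\{x,d\}}^{x+d}(y\wedge1)\,{\rm d}y\ge c\,(x\wedge1)(d\wedge1).$$

Inserting this in (6) proves the lower bound in (a), and the case $d=0$ follows by continuity. This also completes (b).

By (a), $\partial_x\psi(0,d)\ge c\Psi(0,d)$. The bound on $\partial_x^2\psi$ then yields $x_0$. For $x\ge2x_0$ we have $|\partial_x\psi|\le C\Psi\le C'\psi$, which completes (c). □

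### B. Proof of Theorem 2

Constants now depend on $f,M,\Delta_0$. The upper bound in (3) follows from Theorem 1 and $K\le M+1$. Write $I=I_{\min}$. For a pair $(m,d)=(m_i,d_i)\in[0,M]^2$, let $X=\psi(m-a,d)$.

*The exponent.* Since $g$ is even, (8) gives

$$\mathbb EX=\frac1{2d}\int_{|m-d|}^{m+d}(-g'(t))\,{\rm d}t\asymp m.$$

As $|X|\le1/4$, Hoeffding's lemma gives $I_i\ge8(\mathbb EX)^2$. Hence $I\ge c\Delta^2$.

Now suppose that $\Delta\le\Delta_0$. For a pair with $m=\Delta$ and any $\lambda\ge0$,

$$\mathbb Ee^{-\lambda X}\ge\int\cosh(\lambda\psi(x,d))f(m+|x|)\,{\rm d}x\ge\mathbb P(|a|>\Delta_0).$$

So $I\le C$. For an arbitrary pair of the bank, choose $\lambda$ as in (9). Since $(1+z)e^{-z}\le(1+|z|)e^{-|z|}$ for all real $z$,

$$e^{-I}\le\mathbb E[(1+\lambda X)e^{-\lambda X}]\le\mathbb E[(1+\lambda|X|)e^{-\lambda|X|}].\tag{15}$$

The right side is continuous in $(m,d)\in[0,M]^2$ and decreases to zero as $\lambda\to\infty$. By Dini's theorem the convergence is uniform, so $\lambda\le C$.

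By compactness, $\mathbb EX^2\ge c$. Since $(1+z)e^{-z}\le1-z^2e^{-z}/2$ for $z\ge0$, (15) gives $1-I\le1-c\lambda^2$. Thus $\lambda\le C\sqrt I$. Jensen's inequality gives $I\le\lambda\mathbb EX\le C\sqrt I\,m$, and taking $m=\Delta$ proves $I\le C\Delta^2$.

*The lower bound.* Take a pair with $I_i=I$. Its $\lambda$ minimizes $\mathbb Ee^{-\lambda X}$. Under the tilted law ${\rm d}\widetilde{\mathbb P}=e^{I-\lambda X}{\rm d}\mathbb P$, the variable $X$ therefore has mean zero. Its variance is at least $c$, because $\lambda\le C$. Let $T$ be the sum of $N$ independent copies of $X$. For any $y>0$,

$$P_{\rm err}\ge\mathbb P(T<0)=e^{-NI}\,\widetilde{\mathbb E}[e^{\lambda T};T<0]\ge e^{-NI-\lambda y}\,\widetilde{\mathbb P}(-y\le T<0).$$

By the Berry–Esseen theorem [15], the last probability is at least $c(1\wedge y/\sqrt N)-C/\sqrt N$. Hence, for a large constant $N_0$, it is at least $c'(1\wedge y/\sqrt N)$ whenever $N\ge N_0$ and $y\ge N_0$.

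If $N<N_0\le y$, it is at least $\widetilde{\mathbb P}(X<0)^{N_0}\ge c'$, since $X$ is bounded, centered, and has variance at least $c$. Taking $y=N_0+1/\lambda$ and using $\lambda\le C(1\wedge\sqrt I)$ proves (3). □

### C. Proof of Theorem 3

Constants now depend only on $f$. Write $a_j=s_jr_j$ with $r_j=|a_j|$. The $s_j$ are independent uniform signs, independent of the $r_j$. For $t\ge0$ and a sign vector $\varepsilon$, define

$$G(t)=\sum_jh((t-r_j)_+),\qquad Z(\varepsilon)=\sup_{w>0}\frac{|\sum_j\varepsilon_j(e^{r_j}\wedge w)|}{\sum_j(e^{r_j}\wedge w)},$$

and let $Z=Z(s)$. The function $G$ is non-increasing, and $\log G$ is 1-Lipschitz. Lemmas 3–5 are stated and proved after the main argument.

*The lower bound.* Consider the bank $(\delta-d,\delta+d)$. As $d\to\infty$,

$$\frac{S(\delta+d)}{h(d)}\to\sum_je^{a_j-\delta},\qquad\frac{S(\delta-d)}{h(d)}\to\sum_je^{\delta-a_j}.$$

If $\widehat a_N>\delta$, then Rank-Rasch is wrong for all large $d$. Fatou's lemma gives the lower bound in (4).

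*Uniform estimates.* Assume (A3), take $\gamma,p$ from Lemma 5, and let $0<\eta\le1$. We claim that outside an event of probability at most $C\,\mathbb P(Z>c\eta)$, for all $t\ge0$,

$$\min\{-S'(t),\,S'(-t)\}\ge\big(\tfrac\gamma2(t\wedge1)-\eta\big)G(t),\tag{16}$$

$$|S(t)-S(-t)|\le\eta\,(t\wedge1)\,G(t).\tag{17}$$

For (17), write $S(t)-S(-t)=\sum_js_j[h(t-r_j)-h(t+r_j)]$. Lemma 4 bounds this sum and its derivative by $CZG(t)$. We use the first bound for $t\ge1$ and integrate the second for $t\le1$. This gives (17) whenever $Z\le c\eta$.

For (16), by symmetry it suffices to treat $-S'(t)$. Let $\mathcal E$ be the event that this bound fails. On $\mathcal E$, select the first $t$ at which it fails in a fixed enumeration of the nonnegative rationals. Draw an independent second class, with functions $\widetilde S,\widetilde G$. By Lemma 5, with conditional probability at least $p$, we have $-\widetilde S'(t)\ge\gamma(t\wedge1)\widetilde G(t)$. In that case

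$$\max\{|S'(t)-\widetilde S'(t)|,\;|G(t)-\widetilde G(t)|\}>\tfrac\eta3\big(G(t)+\widetilde G(t)\big).\tag{18}$$

Indeed, otherwise $G(t)/2\le\widetilde G(t)\le2G(t)$, and the bound on $-S'(t)$ would hold. So $p\,\mathbb P(\mathcal E)$ is at most the probability that (18) holds for some $t$.

Swap the $j$th students of the two classes according to independent uniform signs $\varepsilon_j$. This preserves the joint law and leaves $G+\widetilde G$ unchanged. By the triangle inequality, $p\,\mathbb P(\mathcal E)$ is at most twice the probability that, for some $t\ge0$,

$$\max\Big\{\Big|\sum_j\varepsilon_j\phi(t-a_j)\Big|,\;\Big|\sum_j\varepsilon_jh((t-r_j)_+)\Big|\Big\}>\tfrac\eta3G(t).$$

Now

$$2\phi(t-a_j)=(1+s_j)\phi(t-r_j)+(1-s_j)\phi(t+r_j).$$

By Lemma 4, the maximum is at most $C(Z(\varepsilon)+Z(\varepsilon s))G(t)$, where $\varepsilon s$ is the coordinatewise product. Both $Z(\varepsilon)$ and $Z(\varepsilon s)$ have the law of $Z$. This proves the claim.

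*The upper bound.* Set $\eta=\gamma\delta/(8e^2)$, and suppose that (16)–(17) hold. Consider consecutive items of a bank with $\Delta\ge\delta$. By reflection, we may assume that $\mu_{i+1}=y$ and $\mu_i=\pm x$ with $y>x\ge0$. Put $y'=y\wedge(x+2)$, so that $y'\wedge1\ge\delta$.

By (16), $S$ decreases on $[1,\infty)$, so $S(y)\le S(y')$. On $[x,y']$ we have $e^{-2}G(x)\le G\le G(x)$, and the average of $t\wedge1$ is at least $(y'\wedge1)/2$. Integrating (16) gives

$$S(x)-S(y)\ge\frac{\gamma}{8e^2}(y'-x)(y'\wedge1)G(x)>0.$$

This settles the case $\mu_i=x$. If $\mu_i=-x$, then $y'-x\ge2\delta$, so $S(x)-S(y)\ge2\eta(y'\wedge1)G(x)$. Now (17) gives $S(-x)>S(y)$.

Thus all banks with $\Delta\ge\delta$ are ranked correctly on the same event. Hence $P_N^*(\delta)\le C\,\mathbb P(Z>c\delta)$, and Lemma 3 completes the proof of (4).

*Consistency.* We have

$$\tanh\widehat a_N=\frac{\sum_js_j\sinh r_j}{\sum_j\cosh r_j}.$$

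Given $r=(r_j)$, this is a weighted sum of independent signs with variance

$$v_N^2=\frac{\sum_j\sinh^2r_j}{(\sum_j\cosh r_j)^2}.$$

The Hoeffding and Paley–Zygmund inequalities give, for $y>0$,

$$\mathbb P(\tanh\widehat a_N>yv_N\mid r)\le e^{-y^2/2},\qquad\mathbb P(\tanh\widehat a_N>v_N/2\mid r)\ge\tfrac3{32}.\tag{19}$$

So $\mathbb P(\widehat a_N>\delta)\to0$ for all $\delta>0$ if and only if $v_N\to0$ in probability. With $\omega_N=\max_j\cosh r_j/\sum_j\cosh r_j$, we have $\omega_N^2-1/N\le v_N^2\le\omega_N$. The condition is therefore equivalent to $\max_je^{r_j}/\sum_je^{r_j}\to0$ in probability.

O'Brien's theorem [12] states that for i.i.d. positive $W_j$, the ratio $\max_{j\le N}W_j/\sum_{j\le N}W_j$ tends to zero in probability if and only if $x\mapsto\mathbb E[W_1;W_1\le x]$ is slowly varying. For $W_j=e^{r_j}$, this function is $2U(\log x)$. As $U$ is monotone, its slow variation is exactly (A3). The lower bound in (4) now proves that (A3) is necessary, and the upper bound proves that it is sufficient. □

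The lemmas use a standard moment bound. Let $T$ be a nondegenerate sum of independent centered variables $\xi_j$ with $\mathbb E\xi_j^4\le\kappa(\mathbb E\xi_j^2)^2$, where $\kappa\ge3$. Then $\mathbb ET^4\le\kappa(\mathbb ET^2)^2$, so Hölder's inequality gives $(\mathbb E|T|)^2\ge\mathbb ET^2/\kappa$. Since $\mathbb ET_+=\mathbb E|T|/2$, the Cauchy–Schwarz inequality yields

$$\mathbb P(T>0)\ge1/(4\kappa).\tag{20}$$

**Lemma 3.** *Under (A2), $\mathbb P(Z>\delta)\le C\,\mathbb P(\widehat a_N>c\delta)$ for all $N\ge1$ and $0<\delta\le1$.*

*Proof.* We start with a lower tail bound of the type studied in [17]. For $k$ fixed positive weights $W_j$ and $0<\theta\le1/2$,

$$\mathbb P\Big(\sum_js_jW_j>\theta\sum_jW_j\Big)\ge\frac{e^{-k\theta^2}}{144}.\tag{21}$$

To see this, bias the signs to have mean $\theta$. Their kurtosis is $(1+3\theta^2)/(1-\theta^2)\le3$, so by (20) the event has biased probability at least $1/12$. The likelihood ratio has second moment $(1+\theta^2)^k$, and the Cauchy–Schwarz inequality gives (21).

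Condition on $r$, and order the weights $W_j=e^{r_j}$ decreasingly. Put $B(w)=\sum_j(W_j\wedge w)$ and $B=\sum_jW_j$. Choose $w_*$ with $B(w_*)=B/2$, and set $n=B(w_*)/w_*$. Let $\pi$ be the conditional probability that $\sum_js_jW_j>\delta B/4$.

For $w\ge w_*$, the multipliers $1\wedge(w/W_j)$ are non-decreasing in $j$. Summation by parts gives

$$\Big|\sum_js_j(W_j\wedge w)\Big|\le\max_k\Big|\sum_{j\ge k}s_jW_j\Big|.$$

Since $B(w)\ge B/2$, Lévy's inequality shows that the supremum over $w\ge w_*$ in $Z$ exceeds $\delta$ with probability at most $4\pi$.

For $w\le w_*$, the numbers $c_j=1\wedge(W_j/w)$ are non-increasing and have sum at least $n$. Let $T_k=s_1+\dots+s_k$. If $|T_k|\le\delta(k+n)/2$ for all $k$, then summation by parts gives

$$\Big|\sum_js_jc_j\Big|\le\frac\delta2\Big(\sum_jc_j+n\Big)\le\delta\sum_jc_j.$$

By the maximal inequality for the supermartingales $\exp(\pm\delta T_k-k\delta^2/2)$, that condition fails with probability at most $2e^{-n\delta^2/2}$.

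At most $n$ weights exceed $w_*$, and their sum is at least $B/2$. Apply (21) to them with $\theta=\delta/2$. The remaining signed sum is nonnegative with probability at least $1/2$, so $\pi\ge e^{-n\delta^2/4}/288$. Combining the two ranges of $w$ and averaging over $r$,

$$\mathbb P(Z>\delta)\le580\,\mathbb E\pi.$$

Since $s_jW_j=2\sinh a_j+s_je^{-r_j}$ and $B\ge\sum_j\cosh r_j\ge N$, Hoeffding's inequality gives

$$\mathbb E\pi\le\mathbb P(\tanh\widehat a_N>\delta/16)+e^{-N\delta^2/128}.$$

It remains to absorb the last term. Let $\zeta=\mathbb E\tanh|a|>0$. By Chebyshev's sum inequality,

$$\frac{\sum_j\sinh r_j}{\sum_j\cosh r_j}\ge\frac1N\sum_j\tanh r_j.$$

The right side lies in $[0,1]$ and has mean $\zeta$, so it is at least $\zeta/2$ with probability at least $\zeta/2$. On this event, apply (21) to the weights $\sinh r_j$ with $\theta=\delta/12$. We obtain

$$\mathbb P(\tanh\widehat a_N>\zeta\delta/24)\ge\frac{\zeta}{288}\,e^{-N\delta^2/144}.$$

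As $\tanh x\le x$ for $x\ge0$, the lemma follows. □

**Lemma 4.** *Let $t\ge0$, and let $k(r)$ be any of $h(t\pm r)$, $\phi(t\pm r)$, and $h((t-r)_+)$. Then $|\sum_j\varepsilon_jk(r_j)|\le CZ(\varepsilon)G(t)$ for every sign vector $\varepsilon$.*

*Proof.* Let $q_\rho(r)=e^{r-\rho}\wedge1$. By definition, $|\sum_j\varepsilon_jq_\rho(r_j)|\le Z(\varepsilon)\sum_jq_\rho(r_j)$. Each $k$ has a bounded Lipschitz derivative, and integrating separately over $\rho<r$ and $\rho>r$ shows that

$$k(r)=(k(0)-k'(0))\,q_0(r)+\int_0^\infty(k'-k'')(\rho)\,q_\rho(r)\,{\rm d}\rho\qquad(r\ge0).$$

It thus suffices to prove

$$|k(0)-k'(0)|+\int_0^\infty|k'-k''|(\rho)\,q_\rho(r)\,{\rm d}\rho\le Ch((t-r)_+).$$

By (5), the first term is at most $Ch(t)\le Ch((t-r)_+)$. The same holds for the integral when $k$ is $h(t+r)$ or $\phi(t+r)$.

In the other three cases, $|k'-k''|(\rho)$ is at most $|\phi+\phi'|+|\phi'+\phi''|$ evaluated at $t-\rho$. The function $e^x\phi(x)=x\ell(x)^2$ has bounded first and second derivatives, so this is at most $Ce^{\rho-t}$ for $\rho\le t$. For $\rho>t$ it is at most $Ch(\rho-t)$. Hence the integral is at most $C$ when $r\ge t$, and at most $C(1+t-r)e^{r-t}$ when $r<t$. By (5), this is the required bound. □

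**Lemma 5.** *Under (A2)–(A3), there are $\gamma,p\in(0,1)$ such that, for all $N\ge1$ and $t\ge0$,*

$$\mathbb P\big(-S'(t)\ge\gamma(t\wedge1)G(t)\big)\ge p.$$

*Proof.* For $t\ge2$, splitting the expectation at $a=t-1$ and using (5) gives $-g'(t)\ge cg(t)-Cf(t-1)$. By (A2)–(A3),

$$f(t-1)\le e^{2-t}\big(U(t-1)-U(t-2)\big)=o(e^{-t}U(t)),$$

whereas $g(t)\ge ce^{-t}U(t)$. Together with (8), this gives $\beta>0$ such that $-g'\ge\beta g$ on $[1,\infty)$. For $t\ge1$, Fubini's theorem then gives

$$\mathbb P(|a|>t-1)\le C\int_t^\infty g(y)\,{\rm d}y\le C'g(t).\tag{22}$$

The event in the lemma says that the sum of $N$ independent copies of

$$\xi=\phi(t-a)-\gamma(t\wedge1)h((t-|a|)_+)$$

is nonnegative. We take $\gamma$ small and distinguish three cases.

First let $t\le1$. By (8), $\mathbb E\xi\ge0$. The variance of $\phi(t-a)$ is bounded below on $[0,1]$ by compactness, and so is that of $\xi$. Since $\xi$ is bounded, (20) applied to the centered sum proves the claim.

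Next let $t\ge1$ and $N\mathbb P(|a|>t-1)>1/2$. By (22), $Ng(t)\ge c$ and

$$\mathbb Eh((t-|a|)_+)\le2g(t)+\mathbb P(|a|>t)\le Cg(t).$$

So $\mathbb E\xi\ge\beta g(t)/2$. As $|\xi|\le2h((t-|a|)_+)$, also $\mathbb E\xi^2\le Cg(t)$. By Cantelli's inequality, the probability is at least

$$\frac{N(\mathbb E\xi)^2}{\mathbb E\xi^2+N(\mathbb E\xi)^2}\ge c.$$

Finally let $t\ge1$ and $N\mathbb P(|a|>t-1)\le1/2$. By symmetry, with probability at least $1/4$, all $r_j\le t-1$ and $S(t)\ge S(-t)$. On this event $G(t)\le S(t)+S(-t)\le2S(t)$, and (5) gives $-S'(t)\ge cS(t)\ge\gamma G(t)$. □

### D. Proof of Corollary 1

Say that a positive random sequence has order $\rho_N$ if its ratio to $\rho_N$ and the reciprocal of that ratio are both bounded in probability. Suppose that $v_N$ has order $\rho_N$. If $\mathbb P(v_N\ge2\delta)\ge2/3$, then (19) and Theorem 3 give $P_N^*(\delta)\ge1/16>\epsilon$. Hence $\delta_N\ge c\rho_N$. If also (A3) holds and $\rho_N\to0$, then (4) and the first bound in (19) give $\delta_N\le C\rho_N$ for large $N$.

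(a) If $\mathbb Ee^{2a}<\infty$, then (A3) holds, and $\sqrt Nv_N$ converges almost surely to a positive constant. Otherwise, let $N_y$ count the $j$ with $\sinh r_j>y$. Since $\cosh r\le1+\sinh r$, the Cauchy–Schwarz inequality gives

$$\frac1{\sqrt Nv_N}\le\frac{1+y}{(N^{-1}\sum_j\sinh^2r_j)^{1/2}}+\sqrt{\frac{N_y}N}\;\longrightarrow\;\sqrt{\mathbb P(\sinh|a|>y)}$$

almost surely. Letting $y\to\infty$ shows that $\sqrt Nv_N\to\infty$. The argument above then gives $\sqrt N\delta_N\to\infty$.

(b) Condition (A3) holds exactly when $b\le1$. The tails of $\cosh a$ and $\sinh^2a$ are asymptotic to constant multiples of $x^{-1/b}$ and $x^{-1/(2b)}$. By the laws of large numbers and the stable limit theorem [15], a sum of $N$ i.i.d. positive variables with tail asymptotic to $Cx^{-1/q}$ has order $N$ if $q<1$, order $N\log N$ if $q=1$, and order $N^q$ if $q>1$. Using $q=b$ for the denominator of $v_N$ and $q=2b$ for the square of its numerator gives the table.

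(c) With probability at least $1/2$, we have $\sum_{j\ge2}e^{-a_j}\le2Ne^{\nu^2/2}$. If also $a_1>\log N+C$, for a large constant $C$, then $\widehat a_N>\delta$. So $P_N^*(\delta)\ge\frac12\mathbb P(a>\log N+C)$.

Conversely, $\widehat a_N>c\delta$ implies $\sum_j\sinh a_j>N\tanh(c\delta)$. Truncate the summands at $|a_j|\le y_N=\log N-3\log\log N$. The truncated summands are centered, have bounded variance, and are at most $N/\log^3N$ in absolute value. By (4) and Bernstein's inequality,

$$P_N^*(\delta)\le CN\,\mathbb P(|a|>y_N)+Ce^{-c'\log^3N},$$

where $c'>0$ depends on $\nu$ and $\delta$. Both bounds equal $\exp(-(1+o(1))\log^2N/(2\nu^2))$. □

## References

[1] W. J. van der Linden and C. A. W. Glas, *Computerized Adaptive Testing: Theory and Practice*. Springer, 2000.

[2] G. Rasch, *Probabilistic Models for Some Intelligence and Attainment Tests*. MESA Press, 1993.

[3] D. Vats, A. S. Lan, C. Studer, and R. G. Baraniuk, "Optimal ranking of test items using the Rasch model," in *Proc. 54th Allerton Conf. on Communication, Control, and Computing*, 2016.

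[4] U. Graßhoff, H. Holling, and R. Schwabe, "Optimal designs for the Rasch model," *Psychometrika*, vol. 77, pp. 710–723, 2012.

[5] K. Sigfrid, E. Fackle-Fornius, and F. Miller, "Optimized questionnaire item selection for tracking the progression of motor symptoms in Parkinson's disease," arXiv:2604.11239, 2026.

[6] Y. Yang and C. Ma, "Random pairing MLE for estimation of item parameters in Rasch model," arXiv:2406.13989, 2024.

[7] L. Dai, "Convergence properties of ordinal comparison in the simulation of discrete event dynamic systems," *Journal of Optimization Theory and Applications*, vol. 91, pp. 363–388, 1996.

[8] P. Glynn and S. Juneja, "A large deviations perspective on ordinal optimization," in *Proc. Winter Simulation Conf.*, 2004.

[9] Y. Golubev and V. Spokoiny, "Exponential bounds for minimum contrast estimators," *Electronic Journal of Statistics*, vol. 3, pp. 712–746, 2009.

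[10] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Annals of Mathematical Statistics*, vol. 31, pp. 1015–1027, 1960.

[11] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and Its Applications*, vol. 16, pp. 264–280, 1971.

[12] G. L. O'Brien, "A limit theorem for sample maxima and heavy branches in Galton–Watson trees," *Journal of Applied Probability*, vol. 17, pp. 539–545, 1980.

[13] E. Giné, V. Koltchinskii, and J. Zinn, "Weighted uniform consistency of kernel density estimators," *Annals of Probability*, vol. 32, pp. 2570–2605, 2004.

[14] F. Portier, "A uniform relative deviation inequality for VC-subgraph classes," arXiv:2607.11719, 2026.

[15] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

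[17] S. J. Montgomery-Smith, "The distribution of Rademacher sums," *Proceedings of the American Mathematical Society*, vol. 109, pp. 517–522, 1990.
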